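# A dichotomy for cautious label ranking with label-wise decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study label ranking when the rank of each label is described by a polytope of probabilities and rankings are compared through a label-wise loss. A cautious prediction should say which preferences hold in all undominated rankings, and which ranks a label can take in them. We determine the complexity of both questions for every polynomial-time computable ordinal loss, a class containing all such losses that increase strictly with the rank error. If the loss is bilinear, like the squared distance behind Spearman's $\rho$, both are solved by linear programming and sorting. For every other loss in the class, they are coNP-complete and NP-complete, respectively. The same dichotomy holds for E-admissible rankings. Finally, for Spearman's footrule with probability intervals, it is NP-hard to tell whether the undominated rankings agree on almost all pairs of labels or on almost none.

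**Keywords.** Label ranking, imprecise probabilities, assignment problem, maximality, complexity dichotomy

## 1. Introduction

A label ranker maps an instance to an order on $k$ labels. When data are scarce, it can be safer to predict only part of this order [6]. Destercke, Masson and Poss [7] proposed to do so by learning a set of probabilities over the rank of each label. Given a loss between ranks, these sets define an assignment problem with uncertain costs. The ideal prediction is its Pareto set $\mathcal Y$ of undominated rankings.

As $\mathcal Y$ can be exponentially large, one wants to summarise it. Two summaries are considered in [7]. The first is the partial order shared by all members of $\mathcal Y$, of which a subset is computed in polynomial time. The second is the set of ranks that each label takes in $\mathcal Y$, whose efficient computation is left open.

Later works have obtained cautious predictions by other routes. Carranza-Alarcón, Messoudi and Destercke [3] predict ranks label by label and reconcile them by constraint satisfaction. Other authors use an imprecise Plackett–Luce model [1], or treat multi-label ranking [4]. In optimisation, deciding whether an element belongs to a possibly optimal solution is known to be NP-complete for path and assignment problems with interval costs [5, 9]. Those results let every cost be chosen freely. A fixed loss may leave only two effective degrees of freedom per label, in a geometry that a reduction cannot choose.

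In this paper, we determine for which ordinal losses the two summaries can be computed exactly. Unless $\mathrm P=\mathrm{NP}$, these are precisely the bilinear losses, for which each label is reduced to one expected score. The main work is a single reduction that applies to every other ordinal loss, even one that becomes bilinear when one rank is deleted. We also prove a strong inapproximability result for the model used in the experiments of [7], the footrule with probability intervals.

Section 2 fixes the notation. Section 3 treats bilinear losses, Section 4 presents the dichotomy, and Section 5 deals with approximation. Proofs are gathered in the appendices.

## 2. Problem setting

Let $\lambda_1,\dots,\lambda_k$ be the labels and $K=\{1,\dots,k\}$. A ranking is a permutation $\sigma$ of $K$, where $\sigma(i)$ is the rank of $\lambda_i$.

A *loss* is a rational-valued function $D(j,\ell)$ of two positive integers, giving the cost of predicting rank $j$ when the true rank is $\ell$. We assume throughout that its restriction to $K\times K$ is computable in time polynomial in $k$. This *loss matrix* is also written $D$. The usual choices are the footrule $D_1(j,\ell)=|j-\ell|$ and $D_2(j,\ell)=(j-\ell)^2$.

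Each label comes with a nonempty rational polytope $\mathcal P_i$ of probabilities on $K$, given by vertices or inequalities. For $p\in\mathcal P=\times_i\mathcal P_i$, the expected cost of $\sigma$ is

$$c_p(\sigma)=\sum_{i,\ell\in K}D(\sigma(i),\ell)\,p_{i\ell}.$$

A ranking $\tau$ *dominates* $\sigma$ if $c_p(\tau)<c_p(\sigma)$ for all $p\in\mathcal P$. We write $\mathcal Y$ for the set of undominated rankings, and $\mathcal E\subseteq\mathcal Y$ for the set of rankings that minimise $c_p$ for some $p\in\mathcal P$. They correspond to the criteria of maximality and E-admissibility [12]. For a fixed loss and a fixed choice of $\mathcal Z\in\{\mathcal Y,\mathcal E\}$, we consider two problems.

- **Rank.** Given $\mathcal P$, $i$ and $j$, is $\sigma(i)=j$ for some $\sigma\in\mathcal Z$?
- **Preference.** Given $\mathcal P$, $i$ and $i'$, is $\sigma(i)<\sigma(i')$ for all $\sigma\in\mathcal Z$?

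The relevant information about a loss matrix is the linear space

$$V(D)=\Big\{Dq+t\mathbf 1 \;:\; \sum_\ell q_\ell=0,\ t\in\mathbb R\Big\}\subseteq\mathbb R^k .$$

The matrix is *ordinal* if $V(D)$ contains a strictly increasing vector. This holds whenever $D(j,\ell)$ increases strictly as $j$ moves away from $\ell$, since $D(\cdot,1)-D(\cdot,k)$ is then such a vector. The matrix is *bilinear* if

$$D(j,\ell)=f_j+f'_\ell-a_jb_\ell \tag{1}$$

for some vectors $f,f',a,b$, or equivalently if $\dim V(D)\le2$. A loss is ordinal (resp. bilinear) if its matrices are so for all $k$. Both $D_1$ and $D_2$ are ordinal, but only $D_2$ is bilinear.

## 3. Exact inference with bilinear losses

For an ordinal bilinear matrix, we can take $a$ strictly increasing in (1). Let $[\underline\mu_i,\overline\mu_i]$ be the range of the expected score $\sum_\ell b_\ell p_{i\ell}$ over $\mathcal P_i$. Define an interval order by

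$$\lambda_i\succ\lambda_{i'}\iff \overline\mu_i<\underline\mu_{i'}. \tag{2}$$

The next result is the easy half of the dichotomy. It rests on the familiar link between interval scores and linear extensions, used for instance in [4].

**Proposition 1.** *For an ordinal bilinear loss matrix, $\mathcal Y=\mathcal E$ is the set of linear extensions of (2). A label with $n^-$ predecessors and $n^+$ successors takes exactly the ranks $n^-+1,\dots,k-n^+$.*

Both summaries are thus obtained from $2k$ linear programs and a sort. This simple structure characterises bilinear losses, without any complexity assumption. Both propositions are proved in Appendix B.

**Proposition 2.** *For an ordinal loss matrix, the following are equivalent:*

1. *the matrix is bilinear;*
2. *for every $\mathcal P$, the set $\mathcal Y$ is the set of linear extensions of a partial order;*
3. *for every $\mathcal P$, the ranks taken by each label in $\mathcal Y$ are consecutive.*

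**Example 1.** Take the precise distributions $p_1=(\frac13,\frac12,\frac16)$, $p_2=(\frac16,\frac12,\frac13)$ and $p_3=(\frac12,0,\frac12)$. The expected ranks are $\frac{11}6$, $\frac{13}6$ and $2$, so $\lambda_3$ is second under $D_2$. Under $D_1$, the Pareto set consists of $\lambda_1\succ\lambda_2\succ\lambda_3$ and $\lambda_3\succ\lambda_1\succ\lambda_2$. The label $\lambda_3$ can then be first or last, but not second.

## 4. The dichotomy

We can now state the main result.

**Theorem 1.** *Let $D$ be an ordinal loss and $\mathcal Z\in\{\mathcal Y,\mathcal E\}$. If $D$ is bilinear, Rank and Preference are solvable in polynomial time. Otherwise, Rank is NP-complete and Preference is coNP-complete, even when every $\mathcal P_i$ is a point or a segment.*

We reduce from the NP-complete problem Partition [8]. Given positive integers $s_1,\dots,s_n$ with even sum, it asks whether they can be split into two parts of equal sum. The reduction takes the loss matrix as part of its input, and is given in Appendix C.

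**Proposition 3.** *Fix $\mathcal Z\in\{\mathcal Y,\mathcal E\}$. Suppose we are given a Partition instance with $n$ integers and an ordinal, non-bilinear loss matrix with $k\ge400n^2$. One can compute in polynomial time points and segments $\mathcal P_i$, a Rank query and a Preference query such that the following are equivalent: a partition exists; the Rank answer is yes; the Preference answer is no.*

Theorem 1 follows. Indeed, if one matrix of a loss is not bilinear, neither is any larger one, so Proposition 3 applies for all large $k$. Membership in NP and coNP follows from Lemma 1 in Appendix A, and the bilinear case is Proposition 1.

The idea of the reduction is to view ranks as points of the plane, which are not collinear when the loss is not bilinear. We choose one point and sweep others radially around it, in two opposite directions. Placing a given label on the chosen point leaves a small slack in the dual prices on each side. For each $s_t$, two imprecise labels must go to opposite sides, and one of them uses up an amount of slack proportional to $s_t$. The placement is possible exactly when neither side runs out of slack.

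For the most common families of losses, the tractable cases can be listed explicitly. The proof is in Appendix D.

**Corollary 1.** *The following hold for both $\mathcal Y$ and $\mathcal E$.*

1. *Suppose that $D(j,j)=0<D(j,\ell)=D(\ell,j)$ for $j\ne\ell$, with $D$ not necessarily ordinal. Rank is polynomial if $D(j,\ell)=(a_j-a_\ell)^2$ for some real sequence $a$, and NP-complete otherwise. In particular, it is NP-complete for every metric.*
2. *Suppose that $D(j,\ell)=\phi(j-\ell)$ is ordinal. Both problems are polynomial if, up to an affine function, $\phi(t)$ is a multiple of $t^2$ or of $r^t$ with $r>0$. Otherwise, Rank is NP-complete and Preference is coNP-complete.*

The exponential case corresponds to the asymmetric LINEX loss [13]. Among the losses $|j-\ell|^m$ with $m=1,2,\dots$, only $m=2$ is tractable, unless $\mathrm P=\mathrm{NP}$.

## 5. Approximation with probability intervals

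The reduction above uses probabilities of high precision, and segments that need not be probability intervals, that is, sets defined by bounds $\underline p_{ij}\le p_{ij}\le\overline p_{ij}$. For the footrule, both features can be removed and much more is true. Let $\mathcal I$ be the set of pairs $(i,i')$ such that $\sigma(i)<\sigma(i')$ for all $\sigma\in\mathcal Y$.

**Theorem 2.** *Suppose that, for every $k$, we have $V(D)=\mathbb R^k$ and $D(\cdot,1)-D(\cdot,k)$ is strictly increasing. Then it is NP-hard to distinguish*

$$|\mathcal I|<2k\qquad\text{from}\qquad|\mathcal I|\ge\binom k2-k,$$

*even for probability intervals in which only $p_{i1}$ and $p_{ik}$ are imprecise. This applies to $D_1$, for which the bounds can be taken with denominators polynomial in $k$.*

The proof is in Appendix E. Consider any polynomial-time method that always returns a subset of $\mathcal I$, which is the guarantee sought in [7]. Unless $\mathrm P=\mathrm{NP}$, there are arbitrarily large instances on which it orders a fraction $O(1/k)$ of the pairs, while the exact prediction orders a fraction $1-O(1/k)$.

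## 6. Conclusion

For ordinal losses, the complexity of exact cautious ranking is decided by one algebraic property, which is the same for both summaries and both decision criteria. With precise probabilities, $D_1$ and $D_2$ both lead to an ordinary assignment problem. With sets of probabilities, $D_2$ remains easy, whereas the partial order for $D_1$ cannot even be roughly approximated in the worst case, unless $\mathrm P=\mathrm{NP}$.

Theorem 1 establishes hardness in the weak sense, and for general polytopes. It remains to classify the losses for which hardness is strong, and those for which it persists with probability intervals.

## Appendix A. Preliminary lemmas

Let $\mathcal C_i=\{Dp_i:p_i\in\mathcal P_i\}$. The *exchange graph* of $\sigma$ has node set $K$. For each $i$ and each $j\neq\sigma(i)$, it has an arc $\sigma(i)\to j$ of weight $\max_{c\in\mathcal C_i}(c_j-c_{\sigma(i)})$. The first lemma adapts the classical price duality for assignments [10, 11].

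**Lemma 1.** *We have $\sigma\in\mathcal Y$ iff the exchange graph has no negative cycle, iff there are prices $\pi$ such that $\pi(j)-\pi(j')$ is at most the weight of $j\to j'$ for every arc. Membership in $\mathcal Y$ and in $\mathcal E$ can be tested in polynomial time.*

*Proof.* Since $\mathcal P$ is a product, $\max_p[c_p(\tau)-c_p(\sigma)]$ is the total weight of the arcs $\sigma(i)\to\tau(i)$ with $\sigma(i)\ne\tau(i)$. These arcs form disjoint cycles, and every simple cycle arises from some $\tau$. This proves the first equivalence. Prices exclude negative cycles. Conversely, without negative cycles, the distances to a fixed node are valid prices.

The weights are computed by linear programming. Applying the equivalence to a precise $p$ shows that $\sigma\in\mathcal E$ is a linear feasibility problem in $(p,\pi)$. □

**Lemma 2.** *Given rational points or segments $\mathcal C'_i\subset V(D)$, one can compute in polynomial time points or segments $\mathcal P_i$ yielding the same sets $\mathcal Y$ and $\mathcal E$ as the cost sets $\mathcal C'_i$.*

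*Proof.* Choose a rational linear map $q$ from $V(D)$ to zero-sum vectors such that $Dq(c)-c\in\mathbb R\mathbf 1$. Put $\mathcal P_i=\{\mathbf 1/k+\eta q(c):c\in\mathcal C'_i\}$, with a common $\eta>0$ small enough to keep all entries nonnegative. The resulting cost vectors have the form $D\mathbf 1/k+\eta c+t\mathbf 1$. The first and last terms contribute equally to all rankings. □

For the rest of this appendix, let $D$ be ordinal and not bilinear. Compute a strictly increasing $a\in V(D)$ by linear programming, and take $a'\in V(D)\setminus\operatorname{span}(\mathbf 1,a)$. We identify rank $j$ with the *site* $v_j=(a_j,a'_j)$. The sites are not collinear, and are ordered by rank from left to right.

A *type* $x\in\mathbb R^2$ stands for the cost vector $(-\langle x,v_j\rangle)_j\in V(D)$, as in the geometric view of assignments of [2]. By Lemma 2, we may give each label any rational point or segment $X_i$ of types. This remains true after an invertible affine change of coordinates. A label is *precise* if $X_i$ is a point.

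Given prices, define the *surplus* $\psi(x,v)=\langle x,v\rangle-\pi(v)$. By Lemma 1, a ranking is in $\mathcal Y$ iff there are prices such that, whenever $\lambda_i$ is on site $u$,

$$\text{for every site } v,\text{ some } x\in X_i \text{ satisfies } \psi(x,u)\ge\psi(x,v). \tag{A.1}$$

It is in $\mathcal E$ iff this can be achieved with $x$ independent of $v$.

An *island* is a set $S$ of sites whose convex hull contains no other site.

**Lemma 3.** *Consider an instance with $|S|$ labels on an island $S$. In polynomial time, one can add a precise label for each other site so that the following holds. The members of $\mathcal Y$ (resp. $\mathcal E$) are exactly the rankings that put each new label on its own site and restrict on $S$ to a member of $\mathcal Y$ (resp. $\mathcal E$).*

*Proof.* Any set of sites strictly containing $S$ has a hull vertex outside $S$. We can therefore add the sites one at a time, so that each new site $w$ is a vertex of the enlarged hull.

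Let $H\ge1$ bound $|\langle x,u-v\rangle|$ over all existing types and all sites. Give the new label a type $x^*$ with $\langle x^*,w-v\rangle>kH$ for all previous sites $v$. If this label is not on $w$, swapping it with the occupant of $w$ gives a dominating ranking. If it is on $w$, every simple cycle through $w$ has positive weight. Lemma 1 gives the claim for $\mathcal Y$. Applying this to each precise choice of types gives the claim for $\mathcal E$.

We can take $x^*$ to be an integer multiple of a separating vector of polynomial size. Each step then adds polynomially many bits to $H$. □

## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Up to terms independent of $\sigma$, the cost is $-\sum_i a_{\sigma(i)}\mu_i$, where each $\mu_i$ ranges freely over $[\underline\mu_i,\overline\mu_i]$. If $\sigma$ violates a relation (2), swapping the two labels lowers the cost for every $\mu$. Hence $\sigma\notin\mathcal Y$.

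If $\sigma$ is a linear extension, put $\mu_i=\max\{\underline\mu_{i'}:\sigma(i')\le\sigma(i)\}$. Then $\mu_i\in[\underline\mu_i,\overline\mu_i]$, and $\mu$ is nondecreasing along the ranking. By the rearrangement inequality, $\sigma\in\mathcal E\subseteq\mathcal Y$.

In any partial order, the stated bounds on the rank of a label are necessary. To attain each rank between them, list the predecessors of the label, then the labels incomparable to it, then its successors, each group in a compatible order. The label can be inserted anywhere in the middle group. □

*Proof of Proposition 2.* The previous proof gives $1\Rightarrow2\Rightarrow3$. If the matrix is not bilinear, some three consecutive sites are not collinear. They form an island on which types realise arbitrary cost vectors, up to constants. Take the costs $(0,0,1)$, $(1,0,0)$ and $(0,1,0)$. There are exactly two optimal assignments, and they put the third label on the first or on the last of these sites. By Lemma 3, statement 3 fails. □

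## Appendix C. Proof of Proposition 3

### C.1. Finding a fan

**Lemma 4.** *If $k\ge4m^2$, one can find in polynomial time an island $S$, a site $o\in S$ and a site $o^*\notin S$ such that:*

1. *at least $m$ half-lines from $o$ meet $S\setminus\{o\}$;*
2. *the rank of $o^*$ lies strictly between that of $o$ and those of all other sites of $S$.*

*Proof.* Suppose first that at least $2m$ half-lines from $v_1$ contain other sites. One open side of the line $v_1v_2$ then contains at least $m$ of them. Let $S$ consist of $v_1$ and the sites on that side, with $o=v_1$ and $o^*=v_2$.

Otherwise, since $k-1\ge(2m-1)(2m+1)$, some line contains at least $2m+1$ sites. Let $o$ be a site off this line at minimum distance from it. At least $m+1$ sites of the line have ranks on the same side of the rank of $o$. Among all sites of the line on that side, let $o^*$ be the closest to $o$ in rank, and let $S$ consist of $o$ and the others. By the choice of $o$, the triangle $\operatorname{conv}S$ contains no further site. □

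Apply Lemma 4 with $m=8n+2\le10n$. We shall build an instance on $S$ with a label $Q$ such that

$$\text{some ranking of }\mathcal Z\text{ puts }Q\text{ on }o\iff\text{a partition exists}. \tag{C.1}$$

This suffices. Lemma 3 extends the instance to all sites and gives the Rank query. It also fixes a label $Q^*$ on $o^*$. The relative order of $Q$ and $Q^*$ tells whether $Q$ is on $o$, which gives the Preference query.

### C.2. Rays, links and gates

From now on, all sites belong to $S$. A *ray* is a nonempty set consisting of the sites on an open half-line from $o$. Its *front* is its site closest to $o$.

Choose coordinates $(\xi,\zeta)$ with origin $o$ such that, on $S\setminus\{o\}$, the coordinate $\zeta$ is positive and $\xi$ is nonzero and injective. We also require at least $4n+1$ rays on each of the two *sides* $\xi>0$ and $\xi<0$. Lemma 4 allows this: take for the axis $\xi=0$ a generic line between the two middle rays. We call $|\xi(v)|$ the *offset* of $v$.

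On each side, order the rays by increasing $|\xi|/\zeta$. For a ray $R$ with front $u$, put

$$g_R=(\zeta(u)/\xi(u),\,-1).$$

Then $\langle g_R,\cdot\rangle$ is zero on $R$ and positive on later rays of the same side. It is negative on earlier rays and on the other side.

We divide the rays of each side into consecutive *groups* $L_0,G_1,L_1,\dots,G_n,L_n$. The $L_t$ are *links* and the $G_t$ are *gates*. The *entry* of a group is its first ray, and its *exit* is the entry of the next group, if any. The first ray of the side is the entry of $L_0$. Given the entry of $L_{t-1}$, we continue as follows.

- For $\mathcal Z=\mathcal Y$, inspect the next four rays. If two consecutive ones have fronts of decreasing offset, the first of the two is a *short* gate $G_t$ and the second is the entry of $L_t$. Any skipped rays join $L_{t-1}$. Otherwise, the four fronts have increasing offsets. The first three rays then form a *long* gate $G_t$, and the fourth is the entry of $L_t$.
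- For $\mathcal Z=\mathcal E$, the next ray is a short gate $G_t$, and the one after it is the entry of $L_t$.

The remaining rays join $L_n$. We regard groups as sets of sites, and write $\bar F$ for the union of a group $F$ and its exit.

Let $m_F$ be the sum of the vectors $g_R$ over the entries of $F$ and of the earlier groups on its side. Put $N(v)=\sum_R\max(0,\langle g_R,v\rangle)$, summing over the entries of all groups on both sides. Comparing the two sums term by term gives, for $v\ne o$,

$$\langle m_F,v\rangle\le N(v),\quad\text{with equality iff } v\in\bar F. \tag{C.2}$$

### C.3. The labels

Let $T=\frac12\sum_t s_t+\frac12$, and let $\varepsilon>0$ be small. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below depend only on the sites and on the $s_t$. Each can be bounded by a product of $O(n)$ rationals of polynomial size. Thus $\varepsilon=2^{-\mathrm{poly}}$, for a fixed polynomial in the input length, is small enough, and the construction takes polynomial time.

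The label $Q$ has type $0$. We attach $|L_t|$ precise labels of a common type $z_t$ to each link, and $|G_t|-1$ precise labels to each gate. For each $t\geq1$, there are also two *mobile* labels $A_t$ and $B_t$. Their type sets are segments, with one endpoint attached to the gate $G_t$ of each side. This makes $|S|$ labels in total.

The types and endpoints are defined separately on each side. If $R$ is the first ray and $u$ its front, put

$$z_0=g_R+(0,\varepsilon^2T/\zeta(u)).$$

For $t\ge1$, let $R$ and $R'$ be the entry and exit of $G_t$, let $u$ be the front of $R$, and put $y=z_{t-1}+g_R$.

**Long gate** $G_t=R\cup R_2\cup R_3$. Let $w$ maximise $\langle g_{R_3},\cdot\rangle$ on $R\cup R_2$. Define $\delta>0$ by $\delta\langle g_{R_3},w\rangle=-\varepsilon^2s_t$, and put $y'=y+\delta g_{R_3}$. There are $|R|+|R_2|-1$ labels of type $y$ and $|R_3|$ of type $y'$. The endpoints of $A_t$ and $B_t$ are $y+\varepsilon g_{R_2}$ and $y+\varepsilon g_{R_3}$, respectively. We set $z_t=y'+g_{R'}$.

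**Short gate** $G_t=R$. The precise labels have type $y-\varepsilon g_R$. The endpoints of $A_t$ and $B_t$ are $y$ and $y+\delta g_R$, respectively. We set $z_t=y+g_{R'}$. The value of $\delta>0$ depends on the criterion.

- For $\mathcal Y$, let $w$ be the site of largest offset among those of $R'$ with offset smaller than that of $u$. It exists by the choice of the gate. Define $\delta$ by $\delta\langle g_R,w\rangle=\varepsilon^2s_t$.
- For $\mathcal E$, consider a vector $e$ with $\langle e,\cdot\rangle>0$ on this side. Let $\bar w$ be the point of $\operatorname{conv}R'$ at which $\langle e,\cdot\rangle$ is closest to $\langle e,u\rangle$. Put
$$\alpha(e)=\max\big(1,\langle e,\bar w\rangle/\langle e,u\rangle\big),\qquad\beta(e)=\langle g_R,\bar w\rangle>0.$$
These functions are locally Lipschitz and invariant under positive scaling. Let $\alpha_t,\beta_t$ be their values when $\langle e,\cdot\rangle$ is the offset. Set $\delta=\varepsilon^2s_t\,\alpha_1\cdots\alpha_t/\beta_t$.

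Every type or endpoint attached to a group $F$ equals $m_F+O(\varepsilon)$.

Consider a mobile label. Let $x$ be its endpoint on the current side and $x-e$ its other endpoint, so that its types are $x-\theta e$ with $0\le\theta\le1$. The vectors $m_{G_t}$ of the two sides have the same second coordinate $-2t$, and first coordinates of opposite signs. Hence $\langle e,v\rangle=\kappa|\xi(v)|+O(\varepsilon)$ on the current side, for a constant $\kappa>0$. If this label is on a site $u'$ of this side, and $v$ is another site of this side, we obtain:

- **(M1)** If $v$ has smaller offset than $u'$, condition (A.1) for $v$ is equivalent to $\psi(x,u')\ge\psi(x,v)$.
- **(M2)** If $v$ has larger offset than $u'$ and $\psi(x,u')-\psi(x,v)=O(\varepsilon)$, condition (A.1) for $v$ holds with the type $x-e$.

A *split* sends $A_t$ and $B_t$ to opposite sides for every $t$. On a given side, let $\chi_t=1$ if it receives $B_t$, and $\chi_t=0$ otherwise. Define $W_0=\varepsilon^2T$ and

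$$W_t=\begin{cases}W_{t-1}-\chi_t\varepsilon^2s_t&\text{for }\mathcal Y,\\ \alpha(e)W_{t-1}-\chi_t\delta\beta(e)&\text{for }\mathcal E,\end{cases}$$

where $e$ belongs to the mobile label received at $G_t$. In the second case, $\alpha(e)=\alpha_t+O(\varepsilon)$ and $\beta(e)=\beta_t+O(\varepsilon)$, so

$$W_t=\varepsilon^2\alpha_1\cdots\alpha_t\Big(T-\sum_{r\le t}\chi_rs_r\Big)+O(\varepsilon^3).$$

In both cases, $W_t=O(\varepsilon^2)$ has the sign of $T-\sum_{r\le t}\chi_rs_r$, which lies in $\mathbb Z+\frac12$. Therefore **a partition exists iff some split has $W_n\ge0$ on both sides**, and for such a split all $W_t$ are nonnegative.

For $\mathcal E$, we shall also write $d=\chi_t\delta$, $\rho=\langle e,u\rangle$ and $\bar\rho=\langle e,\bar w\rangle$. Let $\gamma>0$ be such that $\langle g_R,v\rangle=\gamma\langle e,v\rangle$ on $R'$. Then $\beta(e)=\gamma\bar\rho$, and for any prices,

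$$\psi(x-\theta e,v)=\begin{cases}\psi(y,v)-\theta\langle e,v\rangle,&v\in R,\\ \psi(z_t,v)+(d\gamma-\theta)\langle e,v\rangle,&v\in R'.\end{cases} \tag{C.3}$$

### C.4. From a ranking to a partition

Suppose that a ranking of $\mathcal Z$ puts $Q$ on $o$. Take prices satisfying (A.1) with $\pi(o)=0$. For $\mathcal E$, take them together with one witnessing type per label. Let $U(x)=\max_v\psi(x,v)$, which is at least $\psi(x,o)=0$. A precise label attains this maximum on its own site. By (A.1) with $v=o$, every label has a type or endpoint of nonnegative surplus on its own site.

Call a site $v$ *expensive* if $\pi(v)\ge N(v)-O(\varepsilon)$.

**Claim.** *Suppose that no label attached to the group preceding $F$ is on $F$. Then each expensive site of $F$ holds a label attached to $F$. If one of these labels is precise, all sites of $F$ are expensive.*

To prove it, let $v\in F$ be expensive. Its occupant has a type or endpoint $x$, attached to some group $F'$, with $\psi(x,v)\ge0$. Thus $\langle m_{F'},v\rangle\ge N(v)-O(\varepsilon)$. By (C.2) and the smallness of $\varepsilon$, we have $v\in\bar F'$. So $F'$ is $F$ or the preceding group, and the latter is excluded. If the occupant is precise, then $U(x)=\psi(x,v)\le O(\varepsilon)$. Hence $\pi(v')\ge\langle x,v'\rangle-O(\varepsilon)\geq N(v')-O(\varepsilon)$ for all $v'\in F$. This proves the claim.

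We now show by induction on $t$, on both sides together, that:

- the groups up to $L_t$ hold exactly the labels attached to them, with $A_r$ and $B_r$ on opposite sides for $r\le t$;
- for this partial split, $U(z_t)\le W_t$.

Since $Q$ is on $o$, all prices are nonnegative. The front $u$ of the first ray has $N(u)=0$, so it is expensive. By the claim, $L_0$ holds its own labels, and $U(z_0)=\psi(z_0,u)\le W_0$.

Let $t\ge1$. For $v\in R$ we have

$$\psi(y,v)=\psi(z_{t-1},v)\le W_{t-1}, \tag{C.4}$$

so the sites of $R$ are expensive. In a long gate, both endpoints of $A_t$ and of $B_t$ have negative surplus on $R$, so $R$ holds precise labels. By the claim, a gate of either kind is therefore filled by labels attached to it. It has only $|G_t|-1$ precise labels, so each of the two gates needs a mobile label. Each thus holds exactly one of $A_t,B_t$, and all its precise labels.

It remains to find $v\in R'$ with $\psi(z_t,v)\le W_t$. Such a site is expensive, so the claim fills $L_t$ with its own labels and gives $U(z_t)=\psi(z_t,v)\le W_t$.

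*Short gate, criterion $\mathcal Y$.* Let the mobile label be on $u'\in R$, with endpoint $x=y+\chi_t\delta g_R$. The site $w$ has smaller offset than $u'$. By (M1) and (C.4), we get $\psi(x,w)\le\psi(x,u')\le W_{t-1}$. Therefore $\psi(z_t,w)=\psi(x,w)-\chi_t\varepsilon^2s_t\le W_t$.

*Long gate.* We first find a label of type $y'$ on a site $v'\in G_t$ with $\psi(y,v')\le W_{t-1}$, and with $v'\in R\cup R_2$ if $\chi_t=1$.

If a label of type $y'$ is on $R$, we use (C.4). Otherwise $R$ holds labels of type $y$, so $U(y)\le W_{t-1}$. If $\chi_t=0$, any label of type $y'$ will then do. If $\chi_t=1$, both endpoints of $B_t$ have negative surplus on $R_2$. Thus $R\cup R_2$ holds only precise labels, and by counting, one of them has type $y'$.

Since $\langle g_{R_3},\cdot\rangle\le0$ on $G_t$, the choice of $w$ gives

$$U(y')=\psi(y,v')+\delta\langle g_{R_3},v'\rangle\le W_{t-1}-\chi_t\varepsilon^2s_t=W_t.$$

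Every $v\in R'$ thus satisfies $\psi(z_t,v)=\psi(y',v)\le W_t$.

*Short gate, criterion $\mathcal E$.* Let $x-\theta e$ be the witnessing type of the mobile label. By (C.3) and (C.4), we have $0\le U(x-\theta e)\le W_{t-1}-\theta\rho$. Hence $0\le\theta\le W_{t-1}/\rho$ and, for $v\in R'$,

$$\psi(z_t,v)\le W_{t-1}-\theta\rho+(\theta-d\gamma)\langle e,v\rangle.$$

The right side is $O(\varepsilon^2)$. All sites of $R'$ are therefore expensive and hold labels of type $z_t$, so the left side always equals $U(z_t)$. The right side is affine in $v$, so we may evaluate it at $\bar w$:

$$U(z_t)\le W_{t-1}+\theta(\bar\rho-\rho)-d\gamma\bar\rho\le\alpha(e)W_{t-1}-d\beta(e)=W_t.$$

This completes the induction. We obtain $W_n\ge U(z_n)\ge0$ on both sides, so a partition exists.

### C.5. From a partition to a ranking

Take a split with all $W_t\ge0$. Set $\pi(o)=0$ and $\pi(v)=\langle z_t,v\rangle-W_t$ on $\bar L_t$. In a long gate, set $\pi(v)=\langle y,v\rangle-W_{t-1}$ on $R_2$ and $\pi(v)=\langle y',v\rangle-W_t$ on $R_3$. This defines all prices, and $\pi=N+O(\varepsilon^2)$.

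Place $Q$ on $o$. On the first ray of each side, with front $u$, we have $\pi(v)=\varepsilon^2T(\zeta(v)/\zeta(u)-1)\ge0$. On the other rays, $N>0$. So (A.1) holds for $Q$.

By (C.2), a type within $O(\varepsilon)$ of $m_F$ has negative surplus outside $\bar F\cup\{o\}$. For a label placed in $F$, it therefore suffices to give such a type with nonnegative surplus on its site, and to check (A.1) on $\bar F$.

Place the labels of $L_t$ anywhere on $L_t$. Their surplus is $W_t$ throughout $\bar L_t$, as required.

In a short gate, place the mobile label on the front $u$ and the precise labels on the rest of $R$. The latter have surplus $W_{t-1}$ on $R$ and $W_t-\Omega(\varepsilon)<0$ on $R'$. Only the mobile label remains to be checked.

*Short gate, criterion $\mathcal Y$.* The endpoint $x$ has surplus $W_{t-1}$ on $R$. For $v\in R'$ of smaller offset than $u$, the choice of $w$ gives

$$\psi(x,v)=W_t+\chi_t\delta\langle g_R,v\rangle\le W_t+\chi_t\varepsilon^2s_t=W_{t-1}.$$

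The other sites of $R'$ are covered by (M2).

*Short gate, criterion $\mathcal E$.* By (C.3), the type $x-\theta e$ attains its largest surplus on $R$ at $u$, where it equals $W_{t-1}-\theta\rho$. Its surplus on $v\in R'$ is $W_t+(d\gamma-\theta)\langle e,v\rangle$. We choose a nonnegative $\theta=O(\varepsilon^2)$ as follows.

- If $\bar\rho<\rho$, then $\langle e,v\rangle\le\bar\rho$ on $R'$. Take $\theta=0$. The surplus on $R'$ is at most $W_t+d\gamma\bar\rho=W_{t-1}$.
- If $\bar\rho=\rho$, take $\theta=d\gamma$. The surplus is $W_t$ both on $u$ and on $R'$.
- If $\bar\rho>\rho$, then $\langle e,v\rangle\ge\bar\rho$ on $R'$. Take $\theta=W_{t-1}/\rho$, giving surplus zero on $u$. Since $W_t=(\theta-d\gamma)\bar\rho\ge0$, the surplus on $R'$ is $(\theta-d\gamma)(\bar\rho-\langle e,v\rangle)\le0$.

In each case, a single type satisfies (A.1) for all sites.

*Long gate.* If $\chi_t=0$, place $A_t$ on the front of $R_2$ and the labels of type $y'$ on $R_3$. If $\chi_t=1$, place $B_t$ on the front of $R_3$, and the labels of type $y'$ on $w$ and on the rest of $R_3$. The labels of type $y$ fill the remaining sites of $R\cup R_2$.

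We have $\psi(y,\cdot)=W_{t-1}$ on $R\cup R_2$, and $\psi(y',\cdot)=W_t$ on $R_3\cup R'$. It follows that $\psi(y,\cdot)\le W_t\le W_{t-1}$ on $R_3\cup R'$. It also follows that $\psi(y',\cdot)\le W_{t-1}-\varepsilon^2s_t\le W_t$ on $R\cup R_2$, with equality throughout at $w$ when $\chi_t=1$. All precise labels therefore satisfy (A.1).

The endpoint of the mobile label has constant nonnegative surplus on its own ray, and negative surplus on the earlier rays of the gate. The sites on later rays of $\bar G_t$ have larger offset than its site, because the fronts have increasing offsets. They are covered by (M2).

The ranking thus belongs to $\mathcal Z$. This proves (C.1) and Proposition 3. □

## Appendix D. Proof of Corollary 1

*Statement 1.* The vector $D(\cdot,j)-D(\cdot,\ell)\in V(D)$ is negative at $j$ and positive at $\ell$. Hence any two entries of $\sum_\ell t^\ell(D(\cdot,\ell)-D(\cdot,1))$ differ as polynomials in $t$. For some integer $1\le t\le k^3$, this vector has distinct entries. Renumbering the ranks accordingly makes the matrix ordinal and does not affect Rank. Propositions 1 and 3 then apply.

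If $D$ is bilinear, the symmetric matrix $D(j,1)+D(1,\ell)-D(j,\ell)$ has rank at most one and nonnegative diagonal. It therefore equals $2a_ja_\ell$ for some real sequence $a$. Its diagonal gives $D(j,1)=a_j^2$, so $D(j,\ell)=(a_j-a_\ell)^2$. Conversely, such a loss is bilinear. It violates the triangle inequality on any three distinct values of $a$, so no metric is bilinear.

*Statement 2.* Let $\omega(t)=\phi(t+1)-2\phi(t)+\phi(t-1)$. Taking mixed differences in (1) gives

$$\omega(j-\ell)=(a_{j+1}-a_j)(b_{\ell+1}-b_\ell).$$

As $D$ is ordinal, we may take $a$ strictly increasing, and $b$ is not constant. Setting $j=\ell$ shows that $\omega(0)\ne0$ and that all increments of $b$ have its sign. Thus $\omega$ has constant nonzero sign and satisfies $\omega(t+1)\omega(t-1)=\omega(t)^2$. It follows that $\omega(t)=\omega(0)r^t$ with $r>0$.

Summing twice gives the quadratic form if $r=1$, and the exponential form otherwise. Both forms are bilinear, so Theorem 1 concludes. □

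## Appendix E. Proof of Theorem 2

We reduce from 3-SAT [8]. We may assume that there is at least one clause, and that no clause contains a variable twice. Let $a$ be a positive multiple of $D(\cdot,1)-D(\cdot,k)$ with increments at least $1$.

**Ranks.** A variable with $\nu\geq1$ occurrences receives a block of consecutive ranks $d_1,\dots,d_\nu,u_1,\dots,u_\nu$, where $u_i$ represents its $i$-th occurrence. The *core* consists of these blocks, preceded by one rank and followed by one rank. Let $m$ be its size, and put $h=2m^2$ and $k=m+h$.

Place further ranks $r_1,\dots,r_h$ alternately to the left and to the right of the core, moving outwards. Let $r_0$ be the last rank of the core and $r_{h+1}$ the first. For an occurrence $u$, let $u^+$ be the next occurrence to its right in the same clause, or $r_0$ if there is none.

**Labels.** Each label has a cost vector $c$, specified below on its *allowed* ranks and equal to a large number $M$ elsewhere.

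- Each occurrence $u_i$ has two labels $T_i$ and $F_i$. Label $T_i$ has cost $0$ on $u_i$ and $d_i$. Label $F_i$ has cost $0$ on $u_i$ and $d_{i+1}$, with indices modulo $\nu$. One of them is also allowed on $u_i^+$, at cost $a_{u_i}-a_{u_i^+}$. This is $F_i$ if the occurrence is positive, and $T_i$ otherwise. These labels have cost sets $c+[-1,1]a$.
- A precise label $C$ has cost $0$ on $r_{h+1}$ and on the leftmost occurrence of each clause.
- For $0\le i\le h$, a precise label $Z_i$ has cost $0$ on $r_i$ and $r_{i+1}$, except that $Z_0$ has cost $1$ on $r_0$.

Let $H\ge1$ bound the absolute values of the allowed costs and of the $a_j$, and put $M=5kH$. Any allowed ranking then dominates every ranking that uses a forbidden pair.

In Lemma 2, choose $q(a)$ proportional to $(1,0,\dots,0,-1)$. The resulting sets $\mathcal P_i$ are probability intervals of the stated form. For $D_1$, we can take $a_j=2j-k-1$ and define the zero-sum vector $q(c)$ by $\sum_{\ell\le j}q_\ell=(c_{j+1}-c_j)/2$ for $j<k$. This shows that $V(D_1)=\mathbb R^k$ and that polynomial denominators suffice.

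**Undominated rankings.** Call an allowed ranking *open* if $Z_0$ is on $r_0$, and *closed* otherwise. In a closed ranking, each $Z_i$ is on $r_{i+1}$.

In an open ranking, filling $r_1,r_2,\dots$ in turn forces each $Z_i$ onto $r_i$, and $C$ onto $r_{h+1}$. Going through the blocks from left to right, each must then be filled by its own labels. Its ranks $u_i$ hold either all the $T_i$ (the variable is true) or all the $F_i$ (it is false). Open rankings thus correspond to truth assignments.

In the exchange graph of an open ranking, an imprecise label on $j$ gives the arc $j\to j'$ the weight $c_{j'}-c_j+|a_{j'}-a_j|$. The only negative arc of the graph is $r_0\to r_1$, of weight $-1$. The arcs of weight zero are:

- $r_i\to r_{i+1}$ for $1\le i\le h$;
- the arcs from $r_{h+1}$ to the leftmost occurrence of each clause;
- $u\to u^+$ for each occurrence $u$ whose literal is false.

All other arcs have weight at least $1$. A negative cycle therefore exists iff some clause is false. By Lemma 1, $\mathcal Y$ contains an open ranking iff the formula is satisfiable.

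Moreover, $\mathcal Y$ always contains a closed ranking. Take the open ranking of an assignment that falsifies a clause. Since dominance is a strict partial order, this ranking is dominated by a member of $\mathcal Y$. The corresponding exchange must use the only negative arc, so that member is closed.

**Counting pairs.** If the formula is unsatisfiable, all members of $\mathcal Y$ are closed and agree outside the core. Hence $|\mathcal I|\ge\binom k2-\binom m2\ge\binom k2-k$.

If it is satisfiable, compare an open and a closed member of $\mathcal Y$. For $1\le i<h$, the label $Z_i$ is on opposite sides of the core in these two rankings. In both, it lies beyond all $Z_{i'}$ with $i'<i$, and beyond the $m-1$ labels other than $Z_0,\dots,Z_h$. Its order relative to each of these labels is therefore reversed. The only remaining pairs involve $Z_h$, or lie among $Z_0$ and those $m-1$ labels. Thus $|\mathcal I|\le k-1+\binom m2<2k$. □
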